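\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}

\title[Small noise selects a state constraint]{Small noise selects a state constraint in partially degenerate ergodic control, for all but countably many control bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider ergodic control of a confined diffusion whose noise is uniformly elliptic in some periodic coordinates and absent in the others, and whose drift contains an additive control ranging over a ball of radius $a$. An isotropic noise of size $\eps$ is added. For all but countably many $a$, the optimal value converges, as $\eps\to0$, to the value of the degenerate problem under a state constraint. The constraint does not depend on the running cost. It is given by a spanning tree formula in which the diffusion matrix does not appear, and it is explicit when there is one degenerate coordinate. Examples show that convergence can fail at an exceptional $a$, that it can fail on an interval of $a$ if the rank of the noise varies, and that all continuous feedbacks independent of $\eps$ can be far from optimal.
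\end{abstract}

\maketitle

\section{Introduction}

The ergodic value of a degenerate controlled diffusion may depend on the initial state, whereas a stable nondegenerate perturbation of it has a single value. Suresh Kumar and Desai \cite{KD} asked which ergodic control problem is selected when the perturbation vanishes. This is the controlled form of the selection problem for invariant measures treated by Freidlin and Wentzell \cite{FW}. We answer the question for a class of partially degenerate diffusions with an additive control. Nothing is assumed about the equilibria, cycles or other recurrent sets of the dynamics.

The state is $X=(\Xi,Y)$, with values $x=(\xi,y)$ in $\mathbb X=\T^k\times\R^l$. Here $\T=\R/\mathbb Z$, $k\ge0$, $l\ge1$ and $d=k+l$. The state dynamics is
\begin{equation}\label{sde}
\begin{split}
d\Xi_t&=b_1(X_t,U_t)\,dt+\sigma(X_t)\,dW_t+\eps\,dB^1_t,\\
dY_t&=b_2(X_t,U_t)\,dt+\eps\,dB^2_t,
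\end{split}
\end{equation}
where $(W,B^1,B^2)$ is a Wiener process for a filtration $\{\F_t\}$. The degenerate problem is the case $\eps=0$. The perturbation adds $\eps^2I$ to the covariance matrix, as proposed in \cite{KD}.

Let $\mathbb U$ be a compact metric space and set $\mathbb A_a=\mathbb U\times\{v\in\R^d:|v|\le a\}$. An admissible control of \emph{amplitude} $a$ is a progressively measurable process $U$ with values in $\mathcal P(\mathbb A_a)$, the space of probability measures on $\mathbb A_a$. We use the weak formulation, so the probability space is part of the control. The drift $b=(b_1,b_2)$ and the running cost have the relaxed form
\[
b(x,\nu)=\int\big(m(x,u)+v\big)\,\nu(du\,dv),\qquad r(x,\nu)=\int r(x,u,v)\,\nu(du\,dv),
\]
with $m=(m_1,m_2)$. The cost criterion is
\begin{equation}\label{cost}
\liminf_{t\to\infty}\frac1t\,E\int_0^t r(X_s,U_s)\,ds .
\end{equation}
We assume:

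\begin{assumption*}[\bf A1]
The function $m$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The $k\times k$ matrix $\sigma$ is bounded and Lipschitz, and $\sigma\sigma^T$ is uniformly positive definite. The function $r$ is bounded and continuous.
\end{assumption*}

\begin{assumption*}[\bf L]
$\displaystyle \bar a:=-\limsup_{|y|\to\infty}\ \max_{\xi,u}\ \langle m_2(\xi,y,u),y\rangle/|y|\ >0$.
\end{assumption*}

All amplitudes are taken in $[0,\bar a)$. Let $\mathcal L_\eps$ be the controlled generator of \eqref{sde}. The set of ergodic occupation measures is
\[
\G^\eps_a=\Big\{\pi\in\mathcal P(\mathbb X\times\mathbb A_a):\ \int\mathcal L_\eps f\,d\pi=0\ \text{ for all } f\in C_c^\infty(\mathbb X)\Big\},\qquad\eps\ge0 .
\]
We use the following standard facts, whose proofs are not affected by the periodicity in $\xi$. The set $\G^\eps_a$ is convex and compact. Each of its elements is the mean law of state and control, at every time, of a stationary solution of \eqref{sde}; see \cite{BB,KS}. For $\eps>0$ this solution can be taken to be the Markov process given by a stationary Markov control. The mean empirical measures of any admissible control are tight, and their limit points lie in $\G^\eps_a$; see \cite[Chapter 3]{ABG}. Hence, for $\eps>0$ and every initial state, the optimal value of \eqref{cost} is
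\[
\rho^\eps_a=\min_{\pi\in\G^\eps_a}\int r\,d\pi .
\]
The same minimum over $\G^0_a$ is denoted by $\rho^*_a$. It is the value of the degenerate problem when the initial law may be chosen freely.

We write $\B(y,s)$ for a closed ball in $\R^l$, $\B_s=\B(0,s)$, and $\|\cdot\|$ for the sup norm. A common Lipschitz constant of $m$ and $\sigma$ is denoted by $L$. The image of $\nu$ under $(u,v)\mapsto(u,v+w)$ is denoted by $\nu\oplus w$. This operation adds $w$ to the drift and at most $|w|$ to the amplitude. The constants $c,C>0$ may change from line to line.

We now recall earlier work. Without control and with $k=0$, the small noise limit is described by the tree formula of \cite[Chapter 6]{FW}, when the flow has finitely many recurrent classes; see also \cite{BiB}. Uncontrolled diffusions which degenerate on invariant surfaces are studied in \cite{KL}. Arapostathis, Biswas and Borkar \cite{ABB} determine the limit for gradient-like Morse--Smale flows with an unbounded, quadratically penalized control. For finite Markov decision processes there is a limit control principle \cite{BF,AAF}.

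For degenerate diffusions on $\R^d$ with bounded controls, \cite[Theorem 2.1]{KD} identifies the lower limit of the perturbed values with $\rho^*$. It assumes either that the occupation measures of the degenerate problem are small noise limits, or that a similar approximation is possible with continuous feedbacks. That paper also obtains convergence under contraction hypotheses, and studies tunneling for one dimensional gradient flows under hypotheses on the optimal feedbacks.

Our first result, Theorem \ref{selection}, determines which occupation measures are small noise limits. Under (A1) and (L), for all but countably many $a$, they are exactly the elements of $\G^0_a$ whose $y$-marginal is carried by a certain compact set $S_a$. So the perturbed values converge, and the selected problem is the degenerate one with the state constraint $Y\in S_a$. Informally, $S_a$ is the set of points to which the controller can return in subexponential mean time, when excursions to all other wells are counted.

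Second, Theorem \ref{tree} computes $S_a$, for the same amplitudes, by a controlled tree formula. In this formula the noise $\sigma\,dW$ moves $\xi$ anywhere at no cost, and neither $\sigma$ nor $m_1$ appears. For $l=1$, Theorem \ref{oned} gives a closed form. It shows that already for a double well the limit can differ from $\rho^*_a$, and from the degenerate value at every initial state.

The main difficulty is that the optimal feedbacks are discontinuous, depend on $\eps$, and must be followed over exponentially long times. One cannot get around this by applying the theory of \cite{FW} to each continuous feedback and then optimizing; see Example \ref{exfeedback}. Instead we show that, with slightly more amplitude, the diffusion and a finite controlled chain can each track the other over such times. Steering towards an auxiliary process is the ``control with a guide'' of Krasovskii and Subbotin \cite{KrS}; Markov chain guides on finite horizons appear in \cite{Av}. In contrast with approximations at a fixed noise level \cite{KuD,PY}, our mesh does not depend on $\eps$.

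Section \ref{secgeneral} states the general results and derives them from two lemmas, which are proved in Section \ref{secguide}. Section \ref{secone} treats one degenerate coordinate. Section \ref{secexamples} gives three counterexamples. The Appendix contains a priori estimates.

\section{Degenerate ergodic control: the selection theorem}\label{secgeneral}

For $\eps>0$ and $\pi\in\G^\eps_a$, let $q_\pi$ be the continuous density of the $y$-marginal of $\pi$. Define the \emph{controlled quasi-potential} $Q_a$ and its zero set by
\[
Q^\eps_a(y)=-\eps^2\log\sup_{\pi\in\G^\eps_a}q_\pi(y),\qquad Q_a=\liminf_{\eps\to0}Q^\eps_a,\qquad S_a=\{Q_a=0\}.
\]
By Lemma \ref{apriori}(i) and (ii), the functions $Q^\eps_a$ are locally bounded, uniformly for small $\eps$, and
\begin{equation}\label{lipQ}
|Q^\eps_a(y)-Q^\eps_a(y')|\le C(|y-y'|+\eps^2),\qquad Q_a(y)\ge(c|y|-C)^+ .
\end{equation}
Thus $S_a$ is compact and increases with $a$. The state constrained problem is
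\[
\G_a(S_a)=\{\pi\in\G^0_a:\pi(y\in S_a)=1\},\qquad \rho_a=\min_{\pi\in\G_a(S_a)}\int r\,d\pi .
\]

\begin{theorem}\label{selection}
Assume (A1) and (L). Then $\G_a(S_a)$ is nonempty, and the following hold.

(i) For $0\le a'<a<\bar a$,
\[
\rho_a\ \le\ \liminf_{\eps\to0}\rho^\eps_a\ \le\ \limsup_{\eps\to0}\rho^\eps_a\ \le\ \rho_{a'} .
\]

(ii) There is a countable set $\mathcal N$, independent of $r$, such that for $a\in(0,\bar a)\setminus\mathcal N$,
\[
\lim_{\eps\to0}\rho^\eps_a=\rho_a\qquad\text{for every bounded continuous } r .
\]
For these $a$, $\G^\eps_a\to\G_a(S_a)$ in the Hausdorff metric induced by the Prohorov metric.
\end{theorem}

Next we describe $Q_a$ by finite deterministic problems. Let $R>0$, let $1/\kappa$ be a large integer, and set
\[
J=\kappa^{-k},\qquad h=\kappa^{13+k},\qquad \Lambda=h^2\mathbb Z^l\cap\B_R .
\]
Let $\xi_1,\dots,\xi_J$ be the grid of mesh $\kappa$ in $\T^k$. Let $[y]$ be a nearest point of $\Lambda$ to $y$, chosen measurably. Then $|[y]-y|\le\sqrt l\,h^2$ on $\B_R$. Let $\mathcal C(z)$ be the closed Voronoi cell of $z\in\Lambda$.

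A \emph{policy} of amplitude $a$ is a map $\phi:\Lambda\times\{1,\dots,J\}\to\mathcal P(\mathbb A_a)$. It defines the edge costs
\[
c^\phi(z,z')=\min_{1\le j\le J}\ \frac1{2h}\operatorname{dist}\big(z+h\,b_2(\xi_j,z,\phi(z,j)),\ \mathcal C(z')\big)^2 .
\]
A $z$-tree is a map $g:\Lambda\setminus\{z\}\to\Lambda$ without cycles. Set
\[
\Sigma^\phi(z)=\min_{z\text{-trees }g}\ \sum_{z'\ne z}c^\phi(z',g(z')),\qquad Q^\phi=\Sigma^\phi-\min_\Lambda\Sigma^\phi,\qquad \hat Q_a(z)=\min_\phi Q^\phi(z).
\]
The last minimum is over policies of amplitude $a$. It is attained, by compactness.

\begin{theorem}\label{tree}
Assume (A1) and (L). The countable set $\mathcal N$ can be chosen so that, for $a\in(0,\bar a)\setminus\mathcal N$, every compact $K\subset\R^l$ and all sufficiently large $R$,
\[
\lim_{\eps\to0}Q^\eps_a(y)=Q_a(y)=\lim_{\kappa\to0}\hat Q_a([y])\qquad\text{uniformly in }y\in K .
\]
In particular, two systems with the same $m_2$ have the same constraint $S_a$ for all but countably many $a$, whatever their $\sigma$ and $m_1$.
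\end{theorem}

\begin{remark}
Let $a\in(0,\bar a)\setminus\mathcal N$. The limit equals $\rho^*_a$ if and only if some minimizer of $\int r\,d\pi$ over $\G^0_a$ is carried by $\{y\in S_a\}$. Also, $\G_a(S_a)$ is a closed face of $\G^0_a$, so the limit is attained at an extreme point of $\G^0_a$. In particular, it is never necessary to mix the occupation measures of different wells.
\end{remark}

In the proofs we fix $A<\bar a$ and use only amplitudes at most $A$. Let $c_0,R_0$ be as in the Appendix. Fix $R_1\ge R_0+1$ with $S_A\cup K\subset\B_{R_1-1}$. The other parameters are chosen in this order: $R$ is large, $\delta\in(0,1)$ is arbitrary, $\kappa$ is small, and $\eps$ is small. Each threshold may depend on the earlier choices. The constants $c,C$ do not depend on $\kappa$ or $\eps$. With this convention, Section \ref{secguide} proves the following two lemmas for $0\le a\le A-\delta$.

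\begin{lemma}\label{lemA}
For each $y\in\B_{R_1-1}$ there is $z\in\Lambda\cap\B(y,2\kappa)$ with $\hat Q_{a+\delta}(z)\le Q_a(y)$.
\end{lemma}

\begin{lemma}\label{lemB}
There is $n_0$, independent of $\eps$, with the following property. Let $z\in\Lambda\cap\B_{R_1}$. From any state with $|Y_0-z|\le20\kappa$, some control of amplitude $a+\delta$ brings $Y$ into $\B(z,\kappa)$ in mean time at most $\eps^{-n_0-1}e^{\hat Q_a(z)/\eps^2}$.
\end{lemma}

The controls below are built from successive rounds, each consisting of a travel phase and a working phase. Let $N(t)$ be the mean number of rounds begun before time $t$. Suppose that each working phase has length at most $T$, and conditional mean length at least $T'>0$ given the past at the start of its round. Summing over the rounds begun before $t$ gives
\begin{equation}\label{rounds}
T'N(t)\ \le\ E\big[\text{working time in }[0,t]\big]+T\ \le\ t+T .
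\end{equation}

\begin{proof}[Proof of Theorem \ref{selection}]
\emph{Step 1: the lower bound.} By Lemma \ref{apriori}(i), the union of the sets $\G^\eps_a$ over small $\eps$ is tight. Let $\pi$ be a limit of measures $\pi_\eps\in\G^\eps_a$ along a sequence $\eps\to0$. Then $\pi\in\G^0_a$. If $Q_a(y)>0$, then \eqref{lipQ} gives $q_{\pi_\eps}\le e^{-Q_a(y)/(2\eps^2)}$ on a fixed neighbourhood of $y$, for small $\eps$. Hence $\pi\in\G_a(S_a)$. This proves nonemptiness and the first inequality in (i).

\emph{Step 2: reaching a point of the constraint set.} Let $a'+2\delta\le a\le A$. Take a stationary solution $(X^*,U^*)$ of the degenerate equation which attains $\rho_{a'}$. By continuity, $Y^*_t\in S_{a'}$ for all $t$.

The open $\kappa$-neighbourhood of $S_{a'}$ has finitely many components, and $Y^*$ stays in the one where it starts. After conditioning on a suitable component, we have
\[
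E\,r(X^*_t,U^*_t)\le\rho_{a'},\qquad Y^*_t\in S'\quad\text{for all }t,
\]
where $S'$ is the part of $S_{a'}$ in that component. Any two points of $S'$ are joined by a chain in $S'$ with steps of length at most $2\kappa$. By compactness, the number of steps in a shortest chain is bounded.

Let $y\in S'$. By Lemma \ref{lemA}, $\hat Q_{a'+\delta}$ vanishes at a lattice point within $2\kappa$ of $y$. By Lemma \ref{lemB}, a control of amplitude $a'+2\delta$ moves $Y$ from $\B(y,18\kappa)$ into $\B(y,3\kappa)$ in mean time at most $\eps^{-n_0-1}$.

Now let $x^*=(\xi^*,y^*)\in\T^k\times S'$, and let $Y$ start within $18\kappa$ of $S'$. Move $Y$ along a chain into $\B(y^*,3\kappa)$. Then \emph{pause}: apply a fixed control for time $\kappa^2$, stopping early if $Y$ moves by $\kappa$. With probability at least $1/2$, $\eps B^2$ moves by less than $\kappa/2$ in this time, and then the pause has full length. By Lemma \ref{mobility}, the pause therefore ends with $|X-x^*|\le5\kappa$ with a probability bounded below independently of $\eps$. If it does not, return to $\B(y^*,3\kappa)$ and pause again. In this way $X$ comes within $5\kappa$ of $x^*$ in mean time at most $\eps^{-n_0-2}$.

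\emph{Step 3: following the degenerate solution.} Suppose $|X_0-X^*_0|\le5\kappa$, and let $\Delta=X-X^*\in\R^d$. Drive $X$ by the Wiener process $W$ of $X^*$ and by an independent $B=(B^1,B^2)$. Use the control $U^*\oplus w$, where
\[
w=b(X^*,U^*)-b(X,U^*)-\delta\,\Delta\,(|\Delta|^2+\eps^2)^{-1/2}.
\]
Stop at time $T=\eps^{-n_0-3}$, or earlier if $|\Delta|=10\kappa$. Until then $|w|\le10L\kappa+\delta\le2\delta$. The drift of $\Delta$ is $-\delta\Delta(|\Delta|^2+\eps^2)^{-1/2}$, and its covariance has trace at most $L^2|\Delta|^2+d\eps^2$.

Put $\gamma=\delta/(2L^2+2d)$, $s=|\Delta|$ and $f=e^{-\gamma/s}$. This is a smooth function of $\Delta$. By It\^o's formula, its drift is at most
\[
\frac{\gamma f}{s^2}\Big[-\frac{\delta s}{\sqrt{s^2+\eps^2}}+\frac{(L^2s^2+d\eps^2)(\gamma+s)}{2s^2}\Big].
\]
We may assume $10\kappa\le\gamma$. The expression is then nonpositive for $\eps\le s\le10\kappa$, and at most $C\eps^{-2}e^{-\gamma/\eps}$ for $s\le\eps$. So the probability of stopping before $T$ is at most
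\[
e^{\gamma/(10\kappa)}\big(e^{-\gamma/(5\kappa)}+CT\eps^{-2}e^{-\gamma/\eps}\big)\le\kappa .
\]

\emph{Step 4: the upper bound.} Start in $\T^k\times S'$. In each round, take a new independent copy of $(X^*,U^*)$ and reveal its initial point. Travel to within $5\kappa$ of that point as in Step 2, using fresh noise. Then, as the working phase, start the copy and follow it as in Step 3. The round ends with $Y$ within $10\kappa$ of $S'$. This defines an admissible control of amplitude $a$.

Let $\omega$ be a modulus of continuity of $r$ on $\T^k\times\B_{R_1}\times\mathbb A_A$. Given the past, the mean travel time of a round is at most $\eps T$. Its mean working time is at least $T/2$. The mean integral of $r-\rho_{a'}$ over its working phase is at most $T\omega(10\kappa+2\delta)+2\|r\|\kappa T$. Hence
\[
E\int_0^t\big(r(X_s,U_s)-\rho_{a'}\big)ds\le N(t)\,T\big[\omega(10\kappa+2\delta)+2\|r\|(\kappa+\eps)\big]+2\|r\|T .
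\]
By \eqref{rounds}, it follows that
\[
\rho^\eps_a\le\rho_{a'}+2\omega(10\kappa+2\delta)+4\|r\|(\kappa+\eps).
\]
Letting $\eps$, $\kappa$ and $\delta$ tend to zero, in this order, proves (i).

\emph{Step 5: the exceptional set.} Choose a countable family of bounded continuous costs which is dense for uniform convergence on compact sets. Let $\mathcal N$ consist of the discontinuities of the monotone functions $a\mapsto\rho_a$ for these costs, and of $a\mapsto Q_a(y)$ for rational $y$. For $a\le A$, the measures in $\G_a(S_a)$ are carried by one compact set. So $a\mapsto\rho_a$ is continuous off $\mathcal N$ for every cost, and (i) gives convergence of the values.

The convex compact sets $\G^\eps_a$ lie in a fixed compact set. Any Hausdorff limit point of them is convex and compact, and gives the same minimum as $\G_a(S_a)$ for every $r$. By the Hahn--Banach theorem it equals $\G_a(S_a)$.
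\end{proof}

\begin{proof}[Proof of Theorem \ref{tree}]
Given a $z$-tree and $z'\ne z$, add the edge $z\to z'$ and delete the edge leaving $z'$. The result is a $z'$-tree, so $Q^\phi(z')\le Q^\phi(z)+c^\phi(z,z')$. An edge of length at most $2h$ costs at most $Ch$. Following a segment, we get
\begin{equation}\label{liphat}
|\hat Q_a(z)-\hat Q_a(z')|\le C(|z-z'|+h).
\end{equation}

Let $z\in\Lambda\cap\B_{R_1}$. Use rounds in which $Y$ travels to $\B(z,\kappa)$ as in Lemma \ref{lemB}, and the working phase is a pause as in Step 2 above. Apply \eqref{rounds} with $T'=\kappa^2/2$. The mean travel time in $[0,t]$ is at most $N(t)\eps^{-n_0-1}e^{\hat Q_a(z)/\eps^2}$. So the mean fraction of time spent by $Y$ in $\B(z,2\kappa)$ is asymptotically at least $\eps^{n_0+2}e^{-\hat Q_a(z)/\eps^2}$.

A limit point of the mean empirical measures belongs to $\G^\eps_{a+\delta}$ and gives at least this mass to $\{y\in\B(z,2\kappa)\}$. By \eqref{lipQ}, $\limsup_{\eps\to0}Q^\eps_{a+\delta}(z)\le\hat Q_a(z)+C\kappa$. Together with Lemma \ref{lemA} and \eqref{liphat}, this gives, for $y\in K$ and $\delta\le a\le A-\delta$,
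\begin{equation}\label{sandwich}
\limsup_{\eps\to0}Q^\eps_{a+\delta}(y)-C\kappa\ \le\ \hat Q_a([y])\ \le\ Q_{a-\delta}(y)+C\kappa .
\end{equation}
Letting $\kappa\to0$ shows that $\limsup_{\eps\to0}Q^\eps_a\le Q_{a'}$ whenever $a'<a$. If $a\notin\mathcal N$, then $Q_{a\pm\delta}\to Q_a$ locally uniformly as $\delta\to0$, by \eqref{lipQ}. Both limits in the theorem now follow from \eqref{lipQ} and \eqref{sandwich}. Finally, $\hat Q_a$ is defined in terms of $m_2$ alone.
\end{proof}

\section{Tracking by a finite controlled chain}\label{secguide}

\subsection{Processes on the lattice}
Let $G$ be a centred Gaussian vector with covariance $hI$. Let $|w|\le\|b\|$, $z,z'\in\Lambda$, and $\chi=\operatorname{dist}(z+hw,\mathcal C(z'))^2/(2h)$. Then, for small $\eps$,
\begin{equation}\label{gauss}
\eps^{l+1}e^{-\chi/\eps^2}\ \le\ P\big([z+hw+\eps G]=z'\big)\ \le\ e^{-\chi/\eps^2}.
\end{equation}
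The upper bound follows by enclosing the convex cell in a half space. For the lower bound, let $y$ be the point of the cell nearest to $z+hw$. The cell contains the ball of radius $\eps^2h^2/2$ about $y+\eps^2(z'-y)$, and we integrate the Gaussian density over this ball.

Call a probability vector $p$ on $\Lambda$ a \emph{$\phi$-row at $z$} if
\[
\eps^{l+2}\le p(z')\,e^{c^\phi(z,z')/\eps^2}\le\eps^{-1}\qquad\text{for all }z'\in\Lambda .
\]
This condition involves only $\phi(z,\cdot)$.

\begin{lemma}\label{rows}
Let $Z_n$ be a $\Lambda$-valued process adapted to $\{\Hh_n\}$, and let $p_n$ be the conditional law of $Z_{n+1}$ given $\Hh_n$. Let $n^*\ge1$ be an integrable stopping time such that $Z_{n^*}$ and $Z_0$ have the same law. Put
\[
\mu(z)=\frac1{En^*}\,E\sum_{n<n^*}1_{\{Z_n=z\}} .
\]
There is $n_0$, depending only on $\Lambda$, such that the following hold for $\eps\le1/2$.

(i) If each $p_n$ lies in the convex hull of the rows at $Z_n$ of policies of amplitude $a$, then $\mu(z)\le\eps^{-n_0}e^{-\hat Q_a(z)/\eps^2}$.

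(ii) If each $p_n$ is a $\phi$-row at $Z_n$ for one fixed $\phi$, then $\mu(z)\ge\eps^{n_0}e^{-Q^\phi(z)/\eps^2}$.
\end{lemma}

\begin{proof}
Let $\Pi(z,\cdot)$ be the average of $p_n$ over the visits to $z$ before $n^*$, weighted by probability. Since $Z_{n^*}$ and $Z_0$ have the same law, $\mu\Pi=\mu$. All rows are positive, so $\mu>0$. The Markov chain tree theorem \cite[Chapter 6, Lemma 3.1]{FW} gives
\[
\mu(z)=\frac{\Theta(z)}{\sum_{z'}\Theta(z')},\qquad\Theta(z)=\sum_{z\text{-trees }g}\ \prod_{z'\ne z}\Pi(z',g(z')).
\]
If all rows of $\Pi$ are $\phi$-rows, this ratio lies within a factor $\eps^{\pm n_0}$ of $e^{-Q^\phi(z)/\eps^2}$. The set of $\phi$-rows at a point is convex and closed, so (ii) follows.

In case (i), the convex hull is compact, and each $\Pi(z,\cdot)$ belongs to it. Each $\Theta(z)$ is affine in every row of $\Pi$ separately. So the numerator and the denominator are the same convex combination of their values at matrices whose rows belong to a single policy. The ratio is at most the largest of the corresponding ratios.
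\end{proof}

For any policy, any point of $\Lambda$ is joined to any point of $\Lambda\cap\B_{R_1}$ by a path whose cost is bounded independently of $R$ and $\kappa$. Indeed, while $|z|>R_1$, the step $z\to[z+hb_2(\xi_1,z,\phi(z,1))]$ costs nothing and decreases $|z|$ by at least $c_0h$. Inside $\B_{R_1}$ we follow a segment.

Fix $M$ larger than this bound plus one, and larger than the constant $M_0$ of Lemma \ref{apriori}(iii). If the conditional laws $p_n$ are $\phi$-rows, each attempt to follow such a path, with its loops removed, succeeds with probability at least $\eps^{(l+2)|\Lambda|}e^{-(M-1)/\eps^2}$. Hence such a process satisfies
\begin{equation}\label{recover}
E\big[\text{number of steps to hit a given point of }\Lambda\cap\B_{R_1}\big]\le e^{M/\eps^2}.
\end{equation}
With $C_0$ from Lemma \ref{apriori}(i), our requirement on $R$ is
\begin{equation}\label{choiceR}
c_0(R-1)\ge c_0(R_1+2)+C_0+M+1 .
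\end{equation}

\subsection{Clocks}
With a probability that does not vanish as $\eps\to0$, the process $\Xi$ crosses the torus within a single time step. Sampling $\Xi$ at fixed times is therefore not accurate enough. We record instead the time that it spends near each $\xi_j$.

There are $J$ clocks, all reset at time $s_0=0$, and exactly one runs at any time. When a clock reaches $h$, it \emph{rings} and is reset. It then keeps running for a \emph{grace period} of length $\kappa h$, wherever $\Xi$ is. We begin with a grace period for clock $1$.

The running clock is chosen anew at the end of each grace period. Outside grace periods, it is also chosen anew whenever $\Xi$ has moved by $\kappa$ since the last choice. The choice is the index of a nearest grid point to $\Xi$. By continuity, there are finitely many choices in bounded time.

Let $s_1<s_2<\cdots$ be the ringing times. Let $j_n$ be the clock which rings at $s_{n+1}$, and let $n(t)$ be the number of rings up to time $t$. The readings of the clocks add up to $t-hn(t)$. Hence
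\begin{equation}\label{clock}
0\le t-hn(t)\le Jh,\qquad nh\le s_n\le(n+J)h .
\end{equation}
If $|\Xi-\xi_j|<\kappa/3$ throughout $[s_n+\kappa h,s_n+2h]$, then $j_n=j$. Write $\F^{2}$ for the $\sigma$-field of the whole path of $B^2$. By Lemma \ref{mobility}, there is $\lambda>0$, independent of $\eps$ and of the control, such that
\begin{equation}\label{types}
P\big(j_n=j\,\big|\,\F_{s_n}\vee\F^2\big)\ge\lambda\qquad\text{for all }n\ge0\text{ and all }j .
\end{equation}

A \emph{block} is the set of times, of total length $h$, during which one clock runs between two of its consecutive resets. Each ring closes one block and opens another. In a block of clock $j$ we have $|\Xi-\xi_j|\le C\kappa$, except on a set of length at most $\kappa h$.

\subsection{Two couplings}
The guide is the process
\[
Z_{n+1}=\big[Z_n+h\,b_2(\xi_{j_n},Z_n,\nu_n)+\eps G_n\big].
\]
Put $H=\kappa^5$ and $I_p=(pH,(p+1)H]$. Define the error and its correction by
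\[
e_p=Y_{pH}-Z_{n(pH)},\qquad w_p=-e_p/\max(H,|e_p|/\delta).
\]
Then $|w_p|\le\delta$ and $|e_p+Hw_p|=(|e_p|-\delta H)^+$. We regard $w_p$ as a vector of $\R^d$ with zero $\xi$-component.

\smallskip
\noindent\emph{(I) The guide leads.} Given a policy $\phi$ of amplitude $a$, let
\[
\nu_n=\phi(Z_n,j_n),\qquad G_n=B^2_{(n+1)h}-B^2_{nh}.
\]
At a time $t\in I_p$ in the block opened at $s_{n+1}$, the diffusion uses $U_t=\nu_n\oplus w_p$. In the $J$ initial blocks it uses a fixed control. By \eqref{clock}, $Z_n$ is $\F_{s_n}$-measurable. So $U$ is admissible and has amplitude $a+\delta$.

\smallskip
\noindent\emph{(II) The diffusion leads.} Given a control $U$ of amplitude $a$, let $\bar U_n$ be its time average over the block closed at $s_{n+1}$. If $s_{n+1}\in I_p$, let
\[
\nu_n=\bar U_n\oplus(-w_p),\qquad G_n=B^2_{(n+J+2)h}-B^2_{(n+J+1)h}.
\]

\smallskip
Let $\zeta$ be the first time $t$ at which either $|Y_t|\ge R-1$, or
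\[
\eps|B^2_t-B^2_s|\ge\eta\quad\text{for some }\eta\in\{\kappa^2,\kappa^6\}\text{ and some }s\ge0\text{ with }0\le t-s\le2\kappa\eta^2 .
\]
The two time lags here are $2H$ and $2Jh$.

\begin{lemma}\label{track}
In either coupling, suppose that $|Y_0|\le R_1+1$ and $|Y_0-Z_0|\le20\kappa$.

(i) If $t\ge1$ and $\zeta>t+1$, then $|Y_t-Z_n|\le\kappa$ for $n(t)\le n\le t/h$.

(ii) For every stopping time $\tau\ge1$, $P(\zeta\le\tau+1)\le e^{-M/\eps^2}E\tau$.
\end{lemma}

\begin{proof}
(i) Suppose that $pH\le t$ and $|e_p|\le20\kappa$. On $I_p$, the process $Y$ stays within $\|b\|H+\kappa^2\le2\kappa^2$ of $Y_{pH}$. Likewise, $Z$ stays within $2\kappa^2$ of $Z_{n(pH)}$ for the next $2H/h$ steps. This follows by induction on the steps, since the points to be rounded stay in $\B_R$ and each rounding error is then at most $\sqrt l\,h^2$.

Consider the blocks which are both opened and closed in $I_p$. Match each of them with the guide step $n$ whose ring $s_{n+1}$ opens it, in coupling (I), or closes it, in coupling (II). These blocks cover $I_p$ except for a time $2Jh$. At most $J$ of the steps with $s_{n+1}\in I_p$ are unmatched. In both couplings, a matched block $\mathcal I$ satisfies
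\[
\Big|\int_{\mathcal I}b_2(X_s,U_s)\,ds-h\,b_2(\xi_{j_n},Z_n,\nu_n)-hw_p\Big|\le C\kappa h .
\]
The sum of the $G_n$ with $s_{n+1}\in I_p$ is an increment of $B^2$. By \eqref{clock}, its endpoints are within $2Jh$ of those of $I_p$. So the noise terms of $Y$ and $Z$ differ by at most $2\kappa^6=2\kappa H$. Since $Jh\le\kappa H$, adding these estimates gives
\[
|e_{p+1}|\le(|e_p|-\delta H)^++C\kappa H\le\max\big(|e_p|-\delta H/2,\ \delta H/2\big).
\]
By induction, $|e_p|\le20\kappa$ for all $pH\le t$. As $20\kappa\le\delta/2$, we also get $|e_p|\le\kappa^2$ when $1\le pH\le t$. Take $p=\lfloor t/H\rfloor$. The first paragraph now gives $|Y_t-Z_n|\le5\kappa^2\le\kappa$.

(ii) By Lemma \ref{apriori}(i), Dynkin's formula and \eqref{choiceR}, the probability that $|Y|$ reaches $R-1$ by time $\tau+1$ is at most $3e^{-(M+1)/\eps^2}E\tau$.

By the reflection principle, the condition on $B^2$ is met at some time in $(i,i+1]$ with probability at most $C_\kappa e^{-c/(\kappa\eps^2)}$. This event depends only on increments after time $(i-1)^+$, so it is independent of $\{\tau>i-1\}$. Summing over $i\ge0$ gives the bound $(E\tau+2)C_\kappa e^{-c/(\kappa\eps^2)}$. For small $\kappa$ we have $c/\kappa>M+1$, and (ii) follows.
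\end{proof}

\begin{proof}[Proof of Lemma \ref{lemA}]
Choose $\pi\in\G^\eps_a$ with $q_\pi(y)\ge\frac12e^{-Q^\eps_a(y)/\eps^2}$, and use its stationary Markov control. Let $\tau$ be the first positive integer with $|Y_\tau-y|\le\kappa$. Kac's formula says that the integral of $E_x\tau$ over $\T^k\times\B(y,\kappa)$, with respect to the invariant law, is at most $1$. By Lemma \ref{apriori}(ii), this set therefore contains an initial state for which
\[
E\tau\le T:=C\eps^{-2l}e^{Q^\eps_a(y)/\eps^2}.
\]

Start $X$ there, and start $Z$ in $D=\Lambda\cap\B(y,2\kappa)$. Run coupling (II) for $\tau/h$ steps. Afterwards keep the same $j_n$ and $G_n$, but let $\nu_n$ be a fixed control. Let $n^*$ be the first $n\ge\tau/h$ with $Z_n\in D$. The passage from $Z_0$ to $Z_{n^*}$ is a Markov kernel on the finite set $D$. Give $Z_0$ an invariant law of this kernel.

Put $\Hh_n=\F_{s_n}\vee\sigma(B^2_t:t\le(n+J+1)h)$. Then $Z$ is adapted and $n^*$ is a stopping time. By \eqref{clock}, $\Hh_n\vee\sigma(j_n,\nu_n)$ is contained in $\F_{(n+J+1)h}$, so it is independent of $G_n$. Let $p(z,j,\nu)$ denote the law of $[z+hb_2(\xi_j,z,\nu)+\eps G]$. Then
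\[
p_n=\int\ \sum_{j}\lambda_j\,p(Z_n,j,\nu^j)\ \prod_j\gamma_j(d\nu^j).
\]
Here $\lambda_j=P(j_n=j\mid\Hh_n)$, and $\gamma_j$ is the conditional law of $\nu_n$ given $\Hh_n$ and $j_n=j$. By \eqref{types}, $\lambda_j\ge\lambda$. By \eqref{gauss}, the integrand is a row at $Z_n$ of a policy of amplitude $a+\delta$ when $\eps\le\lambda$. So Lemma \ref{rows}(i) applies.

By Lemma \ref{track}, $P(Z_{\tau/h}\notin D)\le e^{-M/\eps^2}T$. With \eqref{recover}, this gives $En^*\le2T/h$. Since $Z_0\in D$,
\[
\frac h{2T}\le\mu(D)\le|\Lambda|\,\eps^{-n_0}\exp\big(-\min_D\hat Q_{a+\delta}/\eps^2\big).
\]
Take logarithms, multiply by $\eps^2$, and let $\eps\to0$ along a sequence with $Q^\eps_a(y)\to Q_a(y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemB}]
Run coupling (I) with $Z_0=z$ and a policy $\phi$ such that $Q^\phi(z)=\hat Q_a(z)$. Put $\Hh_n=\sigma(j_i,G_i:i<n)$.

The most recent labels may depend on $G_n$, but only through a bounded likelihood ratio. Indeed, by \eqref{clock}, the $\sigma$-field
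\[
\Hh'=\sigma(G_i:i<n)\vee\sigma(j_i:i<n-J)
\]
is contained in $\F_{nh}$, so it is independent of $G_n$. By \eqref{types}, given $\Hh'$ and $G_n$, each value of $(j_i)_{(n-J)^+\le i\le n}$ has probability at least $\lambda^{J+1}$. Bayes' formula gives, for Borel sets $\Gamma$,
\[
\lambda^{J+1}P(G\in\Gamma)\le P(j_n=j,\ G_n\in\Gamma\mid\Hh_n)\le\lambda^{-J-1}P(G\in\Gamma).
\]
By \eqref{gauss}, $p_n$ is therefore a $\phi$-row at $Z_n$ when $\eps\le\lambda^{J+1}/J$.

Let $n^*$ be the first $n\ge1/h$ with $Z_n=z$. It is integrable, since the rows are bounded below. There are at most $1/h$ visits to $z$ before $n^*$. So Lemma \ref{rows}(ii) gives
\[
h\,En^*\le\eps^{-n_0}e^{\hat Q_a(z)/\eps^2}.
\]
The time $\tau=s_{n^*}$ is an $\{\F_t\}$-stopping time, and $1\le\tau\le2hn^*$.

If $\zeta>\tau+1$, then $|Y_\tau-z|\le\kappa$ by Lemma \ref{track}(i). Otherwise $|Y_\zeta|\le R$, and by Lemma \ref{apriori}(iii) the ball $\B(z,\kappa)$ is reached in conditional mean time at most $e^{M/\eps^2}$ after $\zeta$. By Lemma \ref{track}(ii), the mean hitting time is at most $E(\tau+1)+E\tau\le6h\,En^*$. This proves the lemma.
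\end{proof}

\section{Tunneling in one degenerate coordinate}\label{secone}

Let $l=1$. For a continuous function $g$ on $\mathbb X$, let $g^\circ(y)$ be the point nearest to $0$ of the interval $\{g(\xi,y):\xi\in\T^k\}$. Set
\[
b^+=\max_um_2+a,\qquad b^-=\min_um_2-a,\qquad\beta^\pm=(b^\pm)^\circ .
\]

\begin{theorem}\label{oned}
Assume (A1), (L) and $l=1$. For every $a\in[0,\bar a)$,
\[
\lim_{\eps\to0}Q^\eps_a(y)=2\max\Big\{\sup_{y'\ge y}\int_y^{y'}\beta^-(s)\,ds,\ \ \sup_{y'\le y}\int_y^{y'}\beta^+(s)\,ds\Big\}.
\]
\end{theorem}

\begin{proof}
Take stationary Markov controls, possibly depending on $\eps$, with marginal densities $q_\eps$. Put $f_\eps=\frac{\eps^2}2\log q_\eps$. Integrating \eqref{marginal} gives
\begin{equation}\label{flux}
f_\eps'=\bar b,
\end{equation}
where $\bar b$ is the conditional mean of $b_2$ given $y$. The constant of integration vanishes because $q_\eps$ is integrable. Along subsequences, $f_\eps$ converges locally uniformly to a Lipschitz function $f$. By tightness, $\max f=0$.

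We claim that if $b_2\le g$ under these controls for $y$ in an open interval, then $f'\le g^\circ$ a.e.\ there. Since
\[
g^\circ=\min\big(\max_\xi g,\ (\min_\xi g)^+\big),
\]
and $f'\le\max_\xi g$ by \eqref{flux}, it remains to show $f'\le(\min_\xi g)^+$.

Let $f'(y_0)$ exist and be positive, and let $\alpha>(\min_\xi g(\xi,y_0))^+$. Then $g\le\alpha$ near some point $(\xi_0,y_0)$. For small $t>\eta>0$, consider the following three events for the stationary process:
\begin{itemize}
\item $|Y_0-y_0|\le\eta$;
\item $|\eps B^2_s+2\alpha s|\le\eta$ for $s\le t$;
\item $\Xi$ stays near $\xi_0$ during $[\eta,t]$.
\end{itemize}
By Schilder's theorem and Lemma \ref{mobility}, all three occur with probability at least $\exp((2f(y_0)-2\alpha^2t-o(1))/\eps^2)$. Together they imply $y_0-Ct\le Y_t\le y_0-\alpha t+C\eta$. Use stationarity, and let $\eps\to0$ and then $\eta\to0$. We get
\[
\max_{[y_0-Ct,\ y_0-\alpha t]}f\ \ge\ f(y_0)-\alpha^2t .
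\]
Letting $t\to0$ gives $f'(y_0)\le\alpha$, which proves the claim. By reflection, $b_2\ge g$ implies $f'\ge g^\circ$.

Thus $\beta^-\le f'\le\beta^+$ for all controls. Since $-f(y)=\max_{y'}\int_y^{y'}f'$, the stated expression is a lower bound for $\liminf Q^\eps_a(y)$. Now take a feedback with $b_2=b^+$ to the left of $y$ and $b_2=b^-$ to the right. Then $f'=\beta^+$ on the left and $f'=\beta^-$ on the right, which gives the upper bound.
\end{proof}

For instance, let $k=1$ and $m_2=-V'(y)+\gamma\cos2\pi\xi$ with $\gamma\ge0$. Then $\beta^\pm$ is obtained from $-V'\pm a$ by the map $s\mapsto\operatorname{sign}(s)(|s|-\gamma)^+$. So slopes smaller than $\gamma$ contribute nothing to the depth of a well, however small $\sigma$ is.

For $k=0$ and $m=-V'$ we have a controlled gradient flow as in \cite[Section 5]{KD}, here with bounded drift. The formula becomes
\[
Q_a(y)=2\sup_{y'}\big[V(y)-V(y')-a|y-y'|\big].
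\]
So $S_a$ consists of the points $y$ which minimize $V+a|\cdot-y|$, that is, the Ekeland points of $V$ \cite{Ek}. At such points $|V'|\le a$, so they can be made equilibria. For a cost $r=r(y)$ it follows that $\rho_a=\min_{S_a}r$.

\begin{example}\label{exwell}
Let $\Phi$ be the even function equal to $\frac14-\frac12y^2$ on $[0,\frac12]$, to $\frac12(y-1)^2$ on $[\frac12,2]$, and to $y-\frac32$ on $[2,\infty)$. Put
\[
V(y)=\Phi(y)+y/8,\qquad r(y)=\min\big(|y-\tfrac78|,\tfrac12\big).
\]
The point $\frac78$ is the shallower minimum of $V$, so $\rho^*_a=0$.

For $0<a<\frac18$, comparison with $y'=-1$ gives $S_a\subset(-\infty,-1]$. For $a=\frac18+t$ with $0<t<\frac1{256}$, comparison with $y'=-1+t$ gives
\[
S_a\cap[0,\infty)=\big[(1-\sqrt t)^2,\ 1+t\big].
\]
By Theorem \ref{selection}(i), $\lim\rho^\eps_a=\frac12$ in the first case, and
\[
\lim_{\eps\to0}\rho^\eps_a=(1-\sqrt t)^2-\tfrac78\in\big(0,\tfrac18\big)
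\]
in the second. In the second case the deterministic value is $\frac12$ from initial states $y\le-t$ and $0$ from all others. So the small noise limit is not the deterministic value at any initial state.
\end{example}

\section{Beyond the selection theorem}\label{secexamples}

The first two examples use competing wells whose relative strength oscillates as the noise decreases, a device known from zero temperature limits \cite{vER}. In both, $r$ is nonincreasing, equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[\frac12,\infty)$. For small $s\ne0$ put
\[
\chi(s)=2+\sin\log\log(1/|s|).
\]
For each fixed $s\ne0$, we have $\chi(\eps s)-\chi(\eps)\to0$ as $\eps\to0$.

\begin{example}[Convergence can fail at an exceptional amplitude]
In Example \ref{exwell}, change $\Phi$ near $1$ so that $\Phi(1+s)=\frac12s^2\chi(s)$ for small $s$. Keep $\Phi'$ Lipschitz and $\Phi>0$ away from $\pm1$. Let $a=\frac18$.

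By \eqref{flux}, $q_\pi e^{2\Phi/\eps^2}$ is nonincreasing for every $\pi\in\G^\eps_a$, and it is constant for the control $v\equiv a$. Since $r$ is nonincreasing, this control is optimal. Laplace's method gives
\[
\rho^\eps_a=\big(1+\chi(\eps)^{-1/2}\big)^{-1}+o(1),
\]
which has no limit.
\end{example}

\begin{example}[Noise of varying rank]
On $\R$, consider
\[
dX=(m(X)+v)\,dt+\sigma(X)\,dW+\eps\,dB,\qquad|v|\le a,
\]
with $m$ and $\sigma$ bounded and Lipschitz. Let $m$ be odd, equal to $1$ on $[\frac12,\frac32]$ and to $-1$ on $[2,\infty)$. Let $\sigma(-1+s)=2|s|$ and $\sigma(1+s)=|s|\chi(s)$ for small $s$, and let $\sigma$ be bounded away from zero elsewhere.

If $q$ is a stationary density and $\bar b$ the corresponding drift, then $\log((\sigma^2+\eps^2)q)$ has derivative $2\bar b/(\sigma^2+\eps^2)$. Going outwards across $1$ and across $-1$, this function increases by
\[
\frac{2\pi\theta_++o(1)}{\eps\chi(\eps)}\qquad\text{and}\qquad\frac{2\pi\theta_-+o(1)}{2\eps}
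\]
respectively, where $\theta_\pm\in[1-a,1+a]$. Away from $\pm1$ its derivative is bounded, and it decreases at least linearly at infinity.

Let $a<\frac15$. Along a sequence with $\chi(\eps)=1$, the first increment dominates under every control, so $\rho^\eps_a\to0$. Along a sequence with $\chi(\eps)=3$, the second dominates, so $\rho^\eps_a\to1$. Hence Theorem \ref{selection}(ii) does not extend to all Lipschitz degenerate diffusion matrices.
\end{example}

\begin{example}[Continuous feedbacks are not enough]\label{exfeedback}
We give a system satisfying (A1) and (L), with $k=0$, $l=2$ and $0\le r\le1$, which has the following property for every $a\le\frac12$. The optimal value tends to $0$, while the cost of each fixed continuous stationary Markov control tends to $1$.

Let $\mathbb U=[-1,1]$, and let $\operatorname{sat}$ denote truncation to $[-1,1]$. Define four continuous functions, linear on the intervals not listed:
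\begin{itemize}
\item $f=-\operatorname{sat}$ on $(-\infty,13]$, $f=200$ on $[14,15]$, and $f=-1$ on $[16,\infty)$;
\item $\varphi=1$ on $[1,10]$ and $\varphi=0$ outside $[0,11]$;
\item $\psi=0$ on $[-1,1]$ and $\psi=1$ outside $[-2,2]$;
\item $\theta=1$ on $[-2,2]$ and $\theta=0$ outside $[-3,3]$.
\end{itemize}
With $D=1300$, set
\[
m(y,u)=\big(f(y_1),-\operatorname{sat}y_2\big)+\tilde m(y,u),\qquad \tilde m(y,u)=D\varphi(y_1)\big(-\psi(y_2),\ \theta(y_2)(y_2+u)\big).
\]
Then $\bar a=1$. Let $r=0$ for $y_1\le12$ and $r=1$ for $y_1\ge13$. Write $\mu$ for the invariant law under a given feedback. Equation \eqref{flux} holds for each coordinate marginal of $\mu$.

\emph{Continuous feedbacks.} Fix one. From any point of $K_0=[-2,13]\times[-4,4]$ we build a path of duration $34$ which ends at $(12,0)$.

First solve $\dot y=(1,0)+\tilde m$ backwards from $(12,0)$. This solution stays in $\{|y_2|\le1\}$, where $\psi=0$, so it meets the line $y_1=-2$ after time $14$. Now, from the given point, follow $\dot y=(-1,0)+\tilde m$ to that line. Move along the line at unit speed to the first solution, follow that solution to $(12,0)$, and rest there.

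Along this path, the velocity differs from the drift by less than $3$. So the action is at most $153$. Since the drift is continuous, the Freidlin--Wentzell lower bound applies uniformly on $K_0$. By stationarity, for small $\eps$,
\[
\mu(11\le y_1\le13)\ge e^{-154/\eps^2}\mu(K_0).
\]
On the other hand, comparing the $y_1$-marginal on $[11,13]$ and on $[14.5,15]$ by \eqref{flux} gives $\mu(11\le y_1\le13)\le4e^{-190/\eps^2}$. Hence $\mu(K_0)\to0$. By \eqref{flux} again, $\mu(y_1<-2)+\mu(|y_2|>4)\to0$. So $\mu(y_1>13)\to1$, and the cost tends to $1$.

\emph{A discontinuous feedback.} Take $u=\operatorname{sign}y_2$ and $v=0$. Put
\[
g(y)=y_1-\int_0^{|y_2|}\theta(s)\,ds .
\]
By the It\^o--Tanaka formula, $g(Y)$ has drift at most $1-D$ on $\{1\le g\le7\}$. Its local time term is nonpositive, and its quadratic variation has rate at most $2\eps^2$.

Let $F$ be a bounded function with $F'(s)=e^{(D-2)(s-2)/\eps^2}$ for $s\le2$, $F'=1$ on $[2,6]$, and $F'(s)=(7-s)^+$ for $s\ge6$. The drift of $F(g(Y))$ is at most $-F'(g)$ on $\{g\ge1\}$, and at most $Ce^{-(D-2)/\eps^2}$ elsewhere. By stationarity,
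\[
\mu(5\le y_1\le6)\le\mu(2\le g\le6)\le Ce^{-1298/\eps^2}.
\]
The first component of the drift is at most $f$, and $\int f^+\le600$. So \eqref{flux} gives $\mu(y_1\ge6)\le Ce^{-98/\eps^2}$, and the cost tends to $0$.
\end{example}

\appendix
\section{A priori estimates}

Fix $A<\bar a$. By (L), there are $c_0>0$ and $R_0\ge1$ such that
\[
\langle b_2(x,\nu),y\rangle\le-3c_0\sqrt{1+|y|^2}\qquad\text{for }|y|\ge R_0,\ \nu\in\mathcal P(\mathbb A_A).
\]
The estimates below are uniform over controls of amplitude at most $A$.

\begin{lemma}\label{apriori}
Assume (A1) and (L). The following hold for small $\eps$.

(i) The function $\Psi=\exp(c_0\sqrt{1+|y|^2}/\eps^2)$ satisfies $\mathcal L_\eps\Psi\le e^{C_0/\eps^2}-\Psi$ for some $C_0$. Hence $\int\Psi\,d\pi\le e^{C_0/\eps^2}$ for $\pi\in\G^\eps_A$.

(ii) For $\pi\in\G^\eps_A$, the $y$-marginal has a positive continuous density, and
\[
q_\pi(y)\le e^{C(1+|y-y'|/\eps^2)}q_\pi(y').
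\]

(iii) Given $R_1$, there is $M_0$ with the following property. Let $R,\kappa>0$, $|z|\le R_1$ and $|Y_0|\le R$. If $\eps\le\eps_0(R_1,R,\kappa)$, then $Y$ hits $\B(z,\kappa)$ in mean time at most $e^{M_0/\eps^2}$.
\end{lemma}

\begin{proof}
(i) For $|y|\ge R_0$,
\[
\mathcal L_\eps\Psi\le\frac{c_0}{\eps^2}\Big(-3c_0+\frac{l\eps^2}2+\frac{c_0}2\Big)\Psi\le-\Psi .
\]
On $\B_{R_0}$, $\mathcal L_\eps\Psi+\Psi$ is at most $e^{C_0/\eps^2}$. So $E\Psi(Y_t)\le e^{-t}\Psi(Y_0)+e^{C_0/\eps^2}$ from every initial state. The bound for stationary laws follows by truncation.

(ii) Testing with functions of $y$ alone gives
\begin{equation}\label{marginal}
\tfrac{\eps^2}2\,\triangle q_\pi=\operatorname{div}(\bar b\,q_\pi),
\end{equation}
where $\bar b$, the conditional mean of $b_2$ given $y$, is bounded by $\|b\|$. The solution is a continuous function in $W^{1,2}_{loc}$; see \cite[Chapter 1]{BKRS}. After the substitution $y=y_0+\eps^2y''$, the equation becomes $\frac12\triangle q=\operatorname{div}(\bar bq)$. Harnack's inequality \cite[Theorem 8.20]{GT} gives $\sup q\le C\inf q$ on unit balls. Chaining such balls proves (ii).

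(iii) Put $s=|y-z|$. Choose $R_2$, depending only on $R_1$ and the data, such that $\langle b_2,y-z\rangle\le-2c_0s$ for $s\ge R_2$. Let $\alpha=2\|b\|+4$ and $g=e^{\alpha(R_2-s)/\eps^2}$.

For $s\ge\kappa$ and small $\eps$, we have $\mathcal L_\eps g\ge g/\eps^2$ and $\mathcal L_\eps s\le\|b\|+c_0$. Moreover $\mathcal L_\eps s\le-c_0$ if also $s\ge R_2$, while $g\ge1$ if $s\le R_2$. Thus $\mathcal L_\eps(s-g)\le-c_0$ for $s\ge\kappa$. By Dynkin's formula, the mean hitting time is at most $(R+R_1+e^{\alpha R_2/\eps^2})/c_0$. Take $M_0=\alpha R_2+1$.
\end{proof}

The last lemma is where the ellipticity of $\sigma$ and the compactness of $\T^k$ enter. It is trivial when $k=0$.

\begin{lemma}\label{mobility}
Assume (A1). For $\eta>0$ and $0<t_1\le t_2$ there is $\lambda>0$ such that
\[
P\big(|\Xi_{s+t}-\xi'|<\eta\ \text{ for all }t\in[t_1,t_2]\ \big|\ \F_s\vee\F^2\big)\ge\lambda
\]
for all $\eps\le1$, all finite stopping times $s$ and all $\F_s$-measurable $\xi'\in\T^k$. Here $\F^2$ is generated by the whole path of $B^2$.
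\end{lemma}

\begin{proof}
The pair $(W,B^1)$ remains a Wiener process for the filtration $\{\F_t\vee\F^2\}$. Lift $\Xi$ to $\R^k$. Let $\psi$ move linearly from $\Xi_s$ to a nearest lift of $\xi'$ in time $t_1$, and then stay there. The process $\Delta_t=\Xi_{s+t}-\psi_t$ has bounded drift, and its covariance is bounded and at least $cI$.

Put $g=\eta^2-|\Delta|^2$. While $g>0$, the drift of $g^2$ is at least
\[
-C_1g+4c(\eta^2-g)\ge-C_2g^2,
\]
where $C_1$ and $C_2$ depend only on $\eta$, $t_1$ and the data. So $e^{C_2t}g^2$, stopped when $g$ vanishes, is a submartingale. It starts at $\eta^4$ and is at most $e^{C_2t}\eta^4$. Hence $g$ stays positive up to time $t_2$ with conditional probability at least $e^{-C_2t_2}$.
\end{proof}

\end{document}
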